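\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\emp}{\mathtt{emp}}
\newcommand{\ls}{\mathtt{ls}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\fv}{\mathit{fv}}
\newcommand{\fvt}{\mathit{fv}_{\T}}
\newcommand{\alloc}{\mathit{alloc}}
\newcommand{\roots}{\mathit{roots}}
\newcommand{\spl}{\mathrm{split}}
\newcommand{\st}{\mathfrak{s}}
\newcommand{\hp}{\mathfrak{h}}
\newcommand{\swand}{\mathrel{-\mkern-6mu\bullet}}
\newcommand{\pu}[2]{\langle #1\swand #2\rangle}
\newcommand{\ex}{\rightsquigarrow}
\newcommand{\sub}[2]{\{#1\leftarrow #2\}}
\newcommand{\rl}[1]{\textup{\texttt{#1}}}

\title{A Simpler Analysis of a Proof Procedure for Separation Logic with Inductive Definitions}
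\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Echenim and Peltier introduced a sequent calculus with infinite proof trees for entailments in Separation Logic with inductive definitions and theory reasoning. We give a short proof of its main properties, for inductive rules that are progressing, connected and $\alloc$-compatible; establishment is not needed. The calculus is sound, and it terminates in two cases. (i) If the left-hand side depends on no recursive predicate, then all proof trees are finite. (ii) If no theory atom occurs, then every valid entailment between symbolic heaps has a rational proof tree with doubly exponentially many distinct sequents. In the presence of theories, completeness fails as originally stated. We prove it for all theories after adding a frame to one axiom. We also prove it for the unchanged calculus, when the theory is closed under negation and the existential variables that it constrains on the right-hand side occur in points-to atoms.
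\end{abstract}

\section{Introduction}

Separation Logic \cite{IO01,Rey02} describes the memory of a program as a union of disjoint parts, and uses inductively defined predicates for structures of unbounded size. Entailment between such descriptions is undecidable \cite{IRV14}. Iosif, Rogalewicz and \v{S}im\'a\v{c}ek \cite{IRS13} showed that it becomes decidable when the inductive rules are \emph{progressing}, \emph{connected} and \emph{established}. The problem is then $2$-$\mathsf{EXPTIME}$-complete \cite{MPZ23,EIP20}, and establishment can be traded for a restriction on equations and disequations \cite{EIP21}. These upper bounds come from algorithms that compute abstractions of models. A second line of work looks for proofs by infinite descent \cite{BS11}, and has produced complete systems for restricted classes of rules \cite{IS17,TNK19}. Echenim and Peltier \cite{EP22} gave a calculus of this kind for the class of \cite{IRS13}, which also handles constraints from a background theory.\footnote{Theorem numbers and comments refer to the arXiv text \cite{EP22}. We have not compared it with the journal version \cite{EP23}.}

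This paper gives a new analysis of their calculus. Assuming that the inductive rules are progressing, connected and $\alloc$-compatible, we prove the following.
\begin{enumerate}
\item Every sequent with a proof tree, finite or not, is valid (Theorem~\ref{th:sound}; Theorem 61 in \cite{EP22}).
\item Every valid prenex sequent has a proof tree, provided that one axiom is given a frame. No change is needed if the theory is closed under negation and the right-hand side is \emph{anchored} (Theorem~\ref{th:complete}). Theorem 65 in \cite{EP22} assumes only closure under negation, and Example~\ref{ex:incomplete} shows that this is not enough.
\item If the left-hand side depends on no recursive predicate, then all proof trees are finite (Theorem~\ref{th:finite}; compare Theorem 68 in \cite{EP22}).
\item Every valid theory-free entailment between symbolic heaps has a rational proof tree in the unchanged calculus. Up to renaming, this tree contains $2^{2^{O(N^2\log N)}}$ sequents, where $N$ is the width of the entailment, written without repeated formulas (Theorem~\ref{th:main}). This is the central result, Theorem 83, of \cite{EP22}, where establishment is assumed and the top exponent is $O(N^3)$.
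\end{enumerate}

The original argument works with stores and heaps. It proves that rules are invertible, transports countermodels along maps of locations, and bounds the sequents by means of three redundancy criteria and a four-part invariant. We replace this by two devices. First, we compare formulas through their \emph{expansions}, which are plain conjunctions of points-to and theory atoms. Heap splitting then amounts to cutting a tree, and the transport of models to applying a substitution. Second, we keep on the right-hand side only a \emph{minimal cover} of the generic expansions of the left-hand side. Minimality does the work of all three redundancy criteria. Covers are defined up to a substitution, which also closes a gap in the original invariant (Example~\ref{ex:alias}).

Several ingredients come from earlier work. Generic expansions are a syntactic form of the normal structures of \cite{EIP21}, and trees with holes appear in \cite{MPZ23}. Factoring a predicate at a variable, splitting a conjunction against several formulas and discarding renamed copies of a formula all appear in \cite{TNK19}. The proof of Lemma~\ref{lem:local} and Steps 2--4 of Lemma~\ref{lem:sep} follow the corresponding lemmas of \cite{EP22}. Carrying a substitution through a cyclic proof is studied for other systems in \cite{SN25}. None of these results is assumed: we use only K\"onig's lemma and the fact that the multiset extension of a well-founded order is well-founded \cite{DM79}.

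\section{Preliminaries}

We recall the setting of \cite{EP22} in a lighter notation. Disjunction is omitted, since the calculus acts on disjunction-free sequents only.

\subsection{Syntax}

Fix a countably infinite set of variables and a natural number $\kappa$. An \emph{atom} is a points-to atom $x\mapsto(y_1,\dots,y_\kappa)$, called a \emph{cell} for short, a \emph{predicate atom} $p(x_1,\dots,x_n)$, or a \emph{$\T$-atom}, that is, a relation symbol of a theory $\T$ applied to variables. The \emph{root} of a cell or of a predicate atom is its first variable. Formulas are built from atoms and $\emp$ with $*$ and $\exists$, and the prenex ones are \emph{symbolic heaps}. Formulas are identified up to associativity and commutativity of $*$, neutrality of $\emp$, exchange of adjacent quantifiers and renaming of bound variables.

``Conjunction'' always refers to $*$. The letters $\chi,\xi$ denote \emph{$\T$-formulas}, which are possibly empty conjunctions of $\T$-atoms, and $\beta$ denotes a possibly empty conjunction of predicate atoms. The set of free variables of $\psi$ is $\fv(\psi)$. A substitution moves finitely many variables and is applied without capture.

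\subsection{Inductive Rules}

Throughout, we fix a finite set of \emph{inductive rules}
\[
p(x_1,\dots,x_n)\Leftarrow\exists\vec z.\,(x_1\mapsto\vec y*\beta*\chi),
\]
in which the $x_i$ are distinct and include the free variables of the body. This shape is the \emph{progress} condition. We also assume \emph{connectivity}: the root of each atom of $\beta$ occurs in $\vec y$.

Each predicate $p$ comes with a set $\alloc(p)$ of argument positions. The set $\alloc(\phi)$ consists of the free variables of $\phi$ that occur as the root of a cell, or in an atom $p(\vec x)$ at a position in $\alloc(p)$. We assume that the rules are \emph{$\alloc$-compatible}: the head and the body of each rule have the same set $\alloc$. A predicate $q$ is \emph{reachable} from $p$ if $q=p$ or $q$ occurs in a rule for a predicate reachable from $p$.

\subsection{Partially Unfolded Atoms}

The syntax is extended with \emph{pu-atoms} $\pu{\beta}{\alpha}\lambda$, written $\Phi^{\vec u}_{\beta\swand\alpha}[\vec u\lambda]$ in \cite{EP22}. Here $\alpha$ is a predicate atom, and $\lambda$ maps the variables of $\beta*\alpha$, called \emph{formal}, to variables. Formal variables may be renamed. The free variables are the values of $\lambda$, and a substitution acts by composition with $\lambda$. The atoms of $\beta$ are the \emph{holes}. The root of the pu-atom and its \emph{hole roots} are the images under $\lambda$ of the roots of $\alpha$ and of the holes.

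A predicate atom is viewed as a pu-atom without holes, and a formula in the original syntax is \emph{pu-free}. Cells and pu-atoms are the \emph{spatial atoms}. We write $\roots(\psi)$ for the set of free variables of $\psi$ that are roots of spatial atoms.

\begin{definition}\label{def:unfold}
Start from $\alpha$ and replace predicate atoms by rule bodies, at least once and with fresh bound variables. Suppose that the result is $\exists\vec z.(\beta'*\eta)$, where $\eta$ consists of cells and $\T$-atoms, and that $\beta'\sigma=\beta$ for a substitution $\sigma$ on the variables of $\vec z$ that occur in $\beta'$. Then $\exists\vec z'.\,\eta\sigma\lambda$, where $\vec z'$ lists the other variables of $\vec z$, is an \emph{unfolding} of $\pu{\beta}{\alpha}\lambda$. An unfolding of a formula is obtained by replacing each pu-atom with one of its unfoldings and taking the prenex form.
\end{definition}

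Thus unfoldings contain no predicate atoms. We write $\fvt(\psi)$ for the set of free variables of $\psi$ that occur in a $\T$-atom of some unfolding of $\psi$.

\subsection{Semantics and Sequents}

The symbols of $\T$ denote relations on a countably infinite set $\mathcal L$ of locations. A \emph{store} $\st$ maps variables to locations, and a \emph{heap} $\hp$ is a finite partial map from $\mathcal L$ to $\mathcal L^\kappa$. The pair $(\st,\hp)$ satisfies $x_1\mapsto\vec y_1*\dots*x_m\mapsto\vec y_m*\chi$ if the $\st(x_i)$ are distinct, $\hp$ consists of the entries $\st(x_i)\mapsto\st(\vec y_i)$, and $\st$ satisfies the atoms of $\chi$. Quantifiers have their usual meaning, and a formula holds when one of its unfoldings does. We write $\models_\T$ for entailment over all stores, and $\models^i_\T$ for entailment over injective stores. The theory is \emph{closed under negation} if every $\T$-formula $\chi$ has a complement $\neg\chi$ that is a $\T$-formula.

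A \emph{sequent} $\phi\vdash\Gamma$ consists of a prenex pu-free formula $\phi$ and a finite multiset $\Gamma$ of formulas. It is prenex, or pu-free, if all its formulas are. A \emph{countermodel} is a pair $(\st,\hp)$, with $\st$ injective, that satisfies $\phi$ and no member of $\Gamma$. A sequent without countermodels is \emph{valid}. Only finitely many values of $\st$ matter, so \emph{we always take the store of a countermodel to be bijective}.

Symbols are words over a fixed alphabet, and sizes count letters. The \emph{width} of a sequent is the maximum of the sizes of its formulas, the sizes of the inductive rules, and the number of its free variables.

\section{Expansions and Heap Splitting}

\begin{definition}
If $\exists\vec z.\,\eta$ is an unfolding of $\psi$, with $\eta$ quantifier-free, and $\rho$ is any substitution on $\vec z$, then $\eta\rho$ is an \emph{expansion} of $\psi$. We write $\psi\ex\eta\rho$.
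\end{definition}

The unfoldings of $\psi\theta$ are exactly the images under $\theta$ of those of $\psi$, because $\lambda$ is applied last in Definition~\ref{def:unfold}. Hence the expansions of $\exists x.\psi$ are those of the formulas $\psi\sub xa$. The expansions of a conjunction are the conjunctions of expansions of its parts.

\begin{lemma}\label{lem:basic}\leavevmode
\begin{enumerate}
\item[(a)] If $\st$ is bijective, then $(\st,\hp)$ satisfies $\psi$ iff it satisfies an expansion of $\psi$.
\item[(b)] If $\psi\ex\eta$, then $\psi\theta\ex\eta\theta$ for every substitution $\theta$.
\item[(c)] If $x\notin\fvt(\psi)$, $\psi\sub xa\ex\eta$, and $a$ occurs in no cell of $\eta$, then $\psi\sub xb\ex\eta$ for every $b$.
\item[(d)] If $\phi$ is pu-free, then $\roots(\phi')=\alloc(\phi)$ for every unfolding $\phi'$ of $\phi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item (a) holds because every location is the value of a variable, and (b) because unfolding commutes with substitution. In (c), the unfolding of $\psi$ that gives $\eta$ contains $x$ neither in a $\T$-atom nor in a cell, so it does not contain $x$ at all. For (d), replacing a predicate atom by a rule body leaves $\alloc$ unchanged.
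\end{proof}

A \emph{rule instance} is obtained from an inductive rule by erasing its quantifiers and applying any substitution. A \emph{tree for $\beta\swand\alpha$} is a finite tree of predicate atoms with $\alpha$ at the top. Some leaves other than the top are marked as holes, and their conjunction is $\beta$. Every other node carries a rule instance, whose head is the node and whose predicate atoms are its children. The \emph{yield} of the tree is the conjunction of the cells and $\T$-atoms of these instances.

\begin{lemma}\label{lem:tree}
The expansions of $\pu{\beta}{\alpha}\lambda$ are the formulas $Y\lambda'$, where $Y$ is the yield of a tree for $\beta\swand\alpha$ and $\lambda'$ extends $\lambda$.
\end{lemma}
\begin{proof}
The replacements in Definition~\ref{def:unfold} form a tree for $\beta'\swand\alpha$ with yield $\eta$. Applying $\sigma$ gives a tree for $\beta\swand\alpha$, and instantiating $\vec z'$ amounts to extending $\lambda$. Conversely, every tree for $\beta\swand\alpha$ is the image of such a tree under a substitution $\tau$ on $\vec z$. Take for $\sigma$ the restriction of $\tau$ to the variables of $\beta'$, and instantiate $\vec z'$ by $\vec z'\tau\lambda'$.
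\end{proof}

In particular, every spatial atom contributes to an expansion a cell at its own root. By connectivity, the root of every node below the top, hole or not, occurs in the cell of its parent.

We now recall the heap splitting operation of \cite{EP22}.

\begin{definition}
Let $A=\pu{\beta}{\alpha}\lambda$ have a root other than $x$. A \emph{cut} of $A$ at $x$ is a formula
\[
\exists\vec z.\,\bigl(\pu{\beta_1*\delta}{\alpha}\mu\;*\;\pu{\beta_2}{\delta}\mu\bigr).
\]
Here $\beta=\beta_1*\beta_2$, and $\delta=q(y,\vec y)$, with $q$ reachable from the predicate of $\alpha$. Each variable of $\delta$ is a formal variable of $A$ or a new one. The map $\mu$ extends $\lambda$, sends $y$ to $x$, and sends the other new variables to distinct fresh variables $\vec z$.

The set $\spl_x(\psi)$ consists of the prenex formulas obtained as follows from the prenex form of $\psi$. Instantiate some of the bound variables, possibly none, by $x$. Then choose a spatial atom. Keep it if its root is $x$; otherwise it must be a pu-atom, and it is replaced by a cut at $x$.
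\end{definition}

This set is finite, and each of its members has all of $\roots(\psi)\cup\{x\}$ among its roots.

\begin{lemma}\label{lem:split}
(a) Every expansion of a member of $\spl_x(\psi)$ is an expansion of $\psi$.
(b) Every expansion of $\psi$ that has a cell with root $x$ is an expansion of a member of $\spl_x(\psi)$.
\end{lemma}
\begin{proof}
(a) It suffices to consider a cut. Take trees for $\beta_1*\delta\swand\alpha$ and for $\beta_2\swand\delta$, and give fresh names to the non-formal variables of each. Grafting the second tree onto the hole $\delta$ of the first gives a tree for $\beta\swand\alpha$. The two maps provided by Lemma~\ref{lem:tree} agree on the variables that the trees share, so their union gives the same expansion.

(b) Instantiate by $x$ the bound variables of $\psi$ that the expansion sends to $x$, and let $A$ be the atom that contributes the cell. If the root of $A$ is $x$, we are done. Otherwise $A$ is a pu-atom $\pu{\beta}{\alpha}\lambda$, and the cell belongs to a node $\delta=q(y,\vec y)$ below the top of its tree, with $y\lambda'=x$. If $y$ is formal, then $y\lambda=x$, since no remaining bound variable is sent to $x$. Detach the subtree at $\delta$ and leave a hole in its place. This gives trees for the two atoms of a cut. Instantiating $\vec z$ according to $\lambda'$ recovers the expansion.
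\end{proof}

\section{The Proof Procedure}

The calculus of \cite{EP22} is read from conclusion to premises, and left-hand sides are kept in prenex form. It uses a well-founded order $\prec$ on $\T$-formulas such that $\chi\prec\chi'$ implies $\xi*\chi\prec\xi*\chi'$. Five rules change the left-hand side.

\begin{description}
\item[\rl{Sk}] $\exists x.\phi\vdash\Gamma$ has the premises $\phi\sub xa\vdash\Gamma$, where $a$ ranges over the free variables of the conclusion and one fresh variable $x'$.
\item[\rl{UL}] $p(\vec x)*\phi\vdash\Gamma$ has the premises $\phi'*\phi\vdash\Gamma$, where $\phi'$ ranges over the bodies of the rules for $p$, with arguments $\vec x$.
\item[\rl{TS}] $\phi*\chi'\vdash\Gamma$ has the premise $\phi*\chi\vdash\Gamma$, if $\chi\prec\chi'$ and $\chi'\models^i_\T\chi$.
\item[\rl{TD}] $\phi\vdash\chi*\psi,\Gamma$ has the premises $\phi*\chi\vdash\psi,\Gamma$ and $\phi*\chi'\vdash\Gamma$, if $\chi\neq\emp$ and every store satisfies $\chi$ or $\chi'$.
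\item[\rl{SC}] $\phi_1*\phi_2\vdash\psi^1_1*\psi^2_1,\dots,\psi^1_n*\psi^2_n$ has the premises $\phi_i\vdash(\psi^i_k)_{k\in I}$, for $i=1,2$ and $I\in\mathcal I_i$. Both sets $\alloc(\phi_i)$ must be nonempty. The $\mathcal I_i$ are antichains of subsets of $\{1,\dots,n\}$ such that, for every subset $X$, either $X$ contains a member of $\mathcal I_1$ or its complement contains a member of $\mathcal I_2$.
\end{description}

The five \emph{right rules} have a single premise. They replace one formula on the right of $\phi\vdash\Gamma$ by finitely many \emph{successors}.

\begin{description}
\item[\rl{W}] Any formula may be deleted.
\item[\rl{HD}] If $x\in\alloc(\phi)\setminus\roots(\psi)$, then $\psi$ is replaced by $\spl_x(\psi)$.
\item[\rl{UR}] If $A$ is a pu-atom with its root in $\fv(\phi)$, then $\exists\vec w.(A*\psi)$ is replaced by the formulas $\exists\vec w\exists\vec z.(\eta*\psi)$, where $\exists\vec z.\eta$ ranges over the unfoldings of $A$ with one cell.
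\item[\rl{HF}] If $\phi=x\mapsto\vec y*\phi'$, and $\vec z\sigma=\vec y$ for a substitution $\sigma$ whose domain is a nonempty subset of $\vec w\cap\vec z$, then $\exists\vec w.(x\mapsto\vec z*\psi)$ is replaced by $\exists\vec w'.(x\mapsto\vec z*\psi)\sigma$. Here $\vec w'$ lists the other variables of $\vec w$.
\item[\rl{ED}] If $\phi=\phi_1*\phi_2$, then $\exists\vec w\exists x.\gamma$ is replaced by the formulas $\exists\vec w.\gamma\sub xa$ for $a\in\fv(\phi_1)\cap\fv(\phi_2)$, together with any finite set of formulas
\[
\exists\vec w.\bigl((\exists x.\psi)*\psi'\sub x{x'}*\xi\bigr).
\]
Here $x'$ is fresh, $\gamma=\psi*\psi'*\chi$, $\psi'\neq\emp$, $\xi\models_\T\chi$ and $x\notin\fvt(\psi')\cup\fv(\xi)$.
\end{description}

\paragraph{Axioms.} The following sequents have no premises.
\begin{description}
\item[\rl{R}] $\psi\sigma*\chi\vdash\exists\vec z.\psi,\ \Gamma$, where $\sigma$ is a substitution on $\vec z$.
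\item[\rl{D}] $\phi_1*\phi_2\vdash\Gamma$, where $\alloc(\phi_1)\cap\alloc(\phi_2)\neq\emptyset$.
\item[\rl{TC}] $\phi*\chi\vdash\Gamma$, where no injective store satisfies $\chi$.
\item[\rl{EH}] $\chi\vdash\exists\vec z_1.\xi_1,\dots,\exists\vec z_n.\xi_n,\ \Gamma$, where $\chi\models^i_\T\bigvee_k\exists\vec z_k.\xi_k$.
\end{description}

\paragraph{Proof trees.} A \emph{derivation} is a possibly infinite tree of rule applications. A \emph{proof tree} is a derivation without open leaves; nothing is required of its infinite branches. It is \emph{rational} if it has finitely many subtrees up to renaming of variables.

\begin{remark}
The condition $\chi\neq\emp$ in \rl{TD} is not written in \cite{EP22}. It is necessary, since otherwise every sequent would be its own premise. In \rl{ED} we use the exact set $\fvt$, where \cite{EP22} uses a set intended to over-approximate it. The proof trees built below need this set only for $\T$-formulas and theory-free formulas, where the two agree.
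\end{remark}

\section{Soundness}

\begin{lemma}\label{lem:local}
The axioms are valid. If the conclusion of a rule has a countermodel with heap $\hp$, then some premise has a countermodel whose heap is a proper part of $\hp$ in the case of \rl{SC}, and is $\hp$ in all other cases.
\end{lemma}
\begin{proof}
For the axioms, \rl{UL}, \rl{TS}, \rl{TD} and \rl{W}, this follows from the definitions, with Lemma~\ref{lem:basic}(d) for \rl{D}. For \rl{UR} and \rl{HF}, every expansion of a successor is an expansion of the replaced formula, and Lemma~\ref{lem:split}(a) says the same for \rl{HD}. For the remaining rules, let $(\st,\hp)$ be the countermodel.

\rl{Sk}. Some $\phi\sub xa$ holds, because $\st$ is bijective. If $a$ is not free in the conclusion, exchange the values of $a$ and $x'$.

\rl{ED}. As $x'$ is fresh, we may assume that $\st(x')$ does not occur in $\hp$. We show that if a successor holds, then so does $\exists\vec w\exists x.\gamma$. This is clear for successors of the first kind. Otherwise $\psi\sub xb*\psi'\sub x{x'}*\xi$ holds for some $b$, once $\vec w$ is suitably instantiated. By Lemma~\ref{lem:basic}(a,c), we may replace $\psi'\sub x{x'}$ by $\psi'\sub xb$. Also $\xi$ entails $\chi\sub xb$, since $x\notin\fv(\xi)$. Hence $\gamma\sub xb$ holds.

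\rl{SC}. Split $\hp$ into parts $\hp_1,\hp_2$ that satisfy $\phi_1,\phi_2$. Both are nonempty. Let $X$ be the set of $k$ such that $(\st,\hp_1)$ falsifies $\psi^1_k$. Then $(\st,\hp_2)$ falsifies $\psi^2_k$ for all $k\notin X$. The side condition for $X$ provides a premise refuted by $(\st,\hp_1)$ or by $(\st,\hp_2)$.
\end{proof}

\begin{lemma}\label{lem:descent}
Every infinite branch of a derivation uses \rl{UL} infinitely often.
\end{lemma}
\begin{proof}
Otherwise, consider a suffix without \rl{UL}. The total number of quantifiers and spatial atoms on the left decreases at \rl{Sk} and \rl{SC}, and is constant elsewhere. So a further suffix avoids these two rules as well, and $\alloc(\phi)$ is constant on it.

The \emph{depth} of an atom or a quantifier in a formula is the number of quantifiers that have it in their scope. Rank each formula $\psi$ on the right by the lexicographically ordered triple
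\[
\bigl(\,|\alloc(\phi)\setminus\roots(\psi)|,\ \text{number of pu-atoms},\ \text{multiset of all depths}\,\bigr).
\]
The rule \rl{HD} lowers the first entry. The rule \rl{UR} keeps it and lowers the second. The rules \rl{HF}, \rl{TD} and \rl{ED} raise neither of these entries and lower the third. Indeed, they delete a quantifier or an atom, except for the second kind of successor in \rl{ED}. There, the items of $\psi'\neq\emp$ have depth greater than $|\vec w|$ and move up one level, while the new atoms of $\xi$ have depth $|\vec w|$.

So the right rules and \rl{TD} lower the multiset of ranks. The rule \rl{TS} keeps it and lowers the $\T$-part of the left-hand side. This cannot go on forever.
\end{proof}

\begin{theorem}[Soundness]\label{th:sound}
Every sequent that has a proof tree is valid.
\end{theorem}
\begin{proof}
Otherwise Lemma~\ref{lem:local} yields an infinite branch of sequents with countermodels, whose heaps never grow and shrink at each \rl{SC}. Eventually \rl{SC} no longer occurs. From then on, the number of cells on the left never decreases, increases at each \rl{UL}, and is bounded by the size of the heap. This contradicts Lemma~\ref{lem:descent}.
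\end{proof}

\section{Completeness and Termination Results}

\subsection{The General Case}

Closure under negation alone does not make the calculus complete.

\begin{example}\label{ex:incomplete}
Let $\mathcal L=\mathbb Z$, with a symbol for each relation definable in Presburger arithmetic. This theory is closed under negation, and
\[
x\mapsto(y)\vdash\exists z.\,(x\mapsto(y)*z>y)
\]
is valid. Suppose that it has a proof tree. Every left-hand side in the tree has exactly one spatial atom, so \rl{EH} is not used. All other side conditions on $\T$ are universal statements, and remain true when $\mathcal L$ is restricted to the nonpositive integers. By Theorem~\ref{th:sound}, the sequent is valid over this smaller set. But there it fails when $y$ has the value $0$.
\end{example}

There are two remedies. One is to replace \rl{EH} by its framed version:
\begin{description}
\item[\rl{EH}$^+$] $\eta*\chi\vdash\exists\vec z_1.(\eta*\xi_1),\dots,\exists\vec z_n.(\eta*\xi_n),\ \Gamma$, where $\eta$ is a conjunction of cells that contains no variable of any $\vec z_k$, and $\chi\models^i_\T\bigvee_k\exists\vec z_k.\xi_k$.
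\end{description}
This axiom is valid, so Theorem~\ref{th:sound} remains true with it. The other remedy is to restrict the right-hand side. Call a formula \emph{anchored} if, in each of its unfoldings, every bound variable that occurs in a $\T$-atom also occurs in a cell.

\begin{lemma}\label{lem:flat}
Let $\eta$ be a conjunction of cells with distinct roots, and let $\Gamma$ be prenex. Finitely many right rules lead from $\eta*\chi\vdash\Gamma$ to a sequent $\eta*\chi\vdash\Delta$ such that:
\begin{itemize}
\item each member of $\Delta$ has the form $\exists\vec z.(\eta*\xi)$, with no variable of $\vec z$ in $\eta$;
\item $\Gamma$ and $\Delta$ have the same expansions of the form $\eta*\xi'$.
\end{itemize}
\end{lemma}
\begin{proof}
Call these expansions \emph{relevant}. At every stage, delete the formulas that have none. Let $\psi$ be a remaining formula. If a root of $\eta$ is not in $\roots(\psi)$, apply \rl{HD}. This preserves the relevant expansions by Lemma~\ref{lem:split}.

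Otherwise, in a relevant expansion, the cells at the free roots of $\psi$ already exhaust $\eta$. So each spatial atom has a free root and contributes exactly one cell. If $\psi$ has a pu-atom, then \rl{UR} therefore applies and preserves the relevant expansions. If a cell of $\psi$ contains bound variables, then all relevant expansions instantiate them in the way dictated by $\eta$, and \rl{HF} performs this instantiation. If neither case applies, then $\psi$ has the required form. The process stops by Lemma~\ref{lem:descent}.
\end{proof}

\begin{theorem}[Completeness]\label{th:complete}
Let $\phi\vdash\Gamma$ be a valid prenex sequent.
\begin{enumerate}
\item[(a)] It has a proof tree in the calculus with \rl{EH}$^+$.
\item[(b)] If $\T$ is closed under negation and the members of $\Gamma$ are anchored, then it has a proof tree in the unchanged calculus.
\end{enumerate}
\end{theorem}
\begin{proof}
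Apply \rl{Sk} and \rl{UL} for as long as possible, perhaps forever. These rules only strengthen the left-hand side, so each open leaf is a valid sequent $\eta*\chi\vdash\Gamma$, where $\eta$ is a conjunction of cells. If two cells have the same root, use \rl{D}. Otherwise Lemma~\ref{lem:flat} leads to a right-hand side $\exists\vec z_1.(\eta*\xi_1),\dots,\exists\vec z_n.(\eta*\xi_n)$.

Let $\st$ be a bijective store that satisfies $\chi$, and let $\hp$ be the heap described by $\eta$ under $\st$. By validity and Lemma~\ref{lem:basic}(a), $(\st,\hp)$ satisfies an expansion of a member of $\Gamma$. Its cells must be those of $\eta$, so it is an expansion of some $\exists\vec z_k.(\eta*\xi_k)$. Hence $\chi\models^i_\T\bigvee_k\exists\vec z_k.\xi_k$, and \rl{EH}$^+$ closes the leaf. This proves (a).

For (b), choose $\vec z_k$ fresh. The formula $\eta*\xi_k$ is an expansion of an anchored member of $\Gamma$, so no variable of $\vec z_k$ occurs in $\xi_k$. If some $\xi_k$ is $\emp$, use \rl{R}. Otherwise, for each $k$ in turn, use \rl{ED} to obtain $(\exists\vec z_k.\eta)*\xi_k$, and apply \rl{TD} with $\xi_k$ and $\neg\xi_k$. Each first premise is an instance of \rl{R}. The last remaining premise has $\chi*\neg\xi_1*\dots*\neg\xi_n$ on the left, and is an instance of \rl{TC}.
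\end{proof}

A sequent $\phi\vdash\Gamma$ is \emph{left-terminating} if no predicate reachable from those of $\phi$ calls itself, directly or indirectly.

\begin{theorem}\label{th:finite}
Every proof tree of a left-terminating sequent is finite, with or without \rl{EH}$^+$.
\end{theorem}
\begin{proof}
The call relation is well-founded on the reachable predicates. The multiset of predicates on the left decreases at each \rl{UL} and never increases. By Lemma~\ref{lem:descent} all branches are finite, and K\"onig's lemma applies.
\end{proof}

\subsection{Entailments Without Theories}

We return to the unchanged calculus. Fix a valid, prenex, pu-free sequent $S_0$ that is \emph{theory-free} ($\emptyset$-constrained in \cite{EP22}): no $\T$-atom occurs in it or in the rules reachable from it. We discard the other rules and consider only formulas without $\T$-atoms. Let $N\geq2$ bound the width of $S_0$. Then there are $2^{O(N)}$ predicates and rules, and every cell or predicate atom has at most $N$ arguments.

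Divide the variables into two infinite sets, the \emph{named} and the \emph{anonymous} ones, so that those of $S_0$ are named. Anonymous variables serve only to instantiate bound variables in expansions.

\begin{definition}
A \emph{pattern} is a pair $(\phi,\theta)$, where $\phi$ is a quantifier-free pu-free formula with at most $N$ atoms and at most $N$ variables, and $\theta$ substitutes named variables for named variables. A \emph{generic expansion} of $(\phi,\theta)$ is an expansion $\eta$ of $\phi$ in which the bound variables of the unfolding are replaced by distinct anonymous variables, and such that the cells of $\eta\theta$ have distinct roots.
\end{definition}

The named variables of such an $\eta$ lie in $\fv(\phi)$. By Lemma~\ref{lem:basic}(d), its named roots form the set $\alloc(\phi)$. In particular, if $\eta$ exists, then $\theta$ is injective on $\alloc(\phi)$.

\begin{definition}
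A \emph{witness} for a generic expansion $\eta$ of $(\phi,\theta)$ is a formula $\psi$ with named free variables such that $\psi\ex\eta$ and:
\begin{enumerate}
\item[(W1)] the hole roots of $\psi$ are pairwise distinct free variables, and none of them is in $\alloc(\phi)\setminus\roots(\psi)$;
\item[(W2)] at most $N$ spatial atoms of $\psi$ have a bound root, and at most $N$ of its quantifiers are vacuous.
\end{enumerate}
A multiset $\Gamma$ \emph{covers} $(\phi,\theta)$ if every generic expansion has a prenex witness $\psi$ with $\psi\theta\in\Gamma$. If $\Gamma$ is minimal with this property, then the sequent $\phi\theta\vdash\Gamma$ is \emph{reduced}.
\end{definition}

Condition (W1) is imposed on $\psi$, and not on the formula $\psi\theta$ that appears in the sequent. The next example shows why.

\begin{example}\label{ex:alias}
Let $\ls(x,y)\Leftarrow x\mapsto(y)$ and $\ls(x,y)\Leftarrow\exists z.(x\mapsto(z)*\ls(z,y))$. We omit $\lambda$ when it is the identity. From $\ls(x,y)*\ls(y,w)\vdash\ls(x,w)$, the rules \rl{HD}, \rl{W} and \rl{SC} lead to $\ls(x,y)\vdash\pu{\ls(y,w)}{\ls(x,w)}$. After \rl{UL}, one premise of \rl{Sk} is
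\[
x\mapsto(y)*\ls(y,y)\vdash\pu{\ls(y,w)}{\ls(x,w)}.
\]
Now $y$ is allocated and is a hole root, but not a root on the right, and \rl{HD} creates a second hole at $y$. The invariant in the proof of Theorem 83 of \cite{EP22} excludes both situations, so it does not hold as stated. We describe this left-hand side by the pattern $(x\mapsto(z)*\ls(z,y),\sub zy)$. In a witness, the two holes then have the distinct roots $z$ and $y$.
\end{example}

We show that there are few reduced sequents, and that each of them can be derived from reduced sequents.

\begin{lemma}\label{lem:count}
A witness has at most $2N$ spatial atoms, at most $N$ holes, and $O(N^2)$ occurrences of variables. A reduced sequent has at most $K=2^{O(N^2\log N)}$ formulas. Up to renaming, there are $2^{2^{O(N^2\log N)}}$ reduced sequents.
\end{lemma}
\begin{proof}
Let $\psi$ be a witness for a generic expansion $\eta$ of $(\phi,\theta)$. The free roots of its spatial atoms are roots of different cells of $\eta$, so they are distinct elements of $\alloc(\phi)$. Its hole roots occur in $\eta$ by connectivity, so by (W1) they are distinct elements of $\fv(\phi)$. With (W2), this gives the first claim. Up to a renaming of named variables that fixes $\fv(\phi)$, a witness can therefore be written with $O(N^2\log N)$ bits. Let $K$ bound the number of such descriptions.

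Let $\Gamma$ be a minimal cover. Each member is needed for some generic expansion, and is the image of a prenex witness for it. If the witnesses chosen for two members differed by a renaming as above, then by Lemma~\ref{lem:basic}(b) either one would serve for both expansions. This contradicts their choice, so $|\Gamma|\leq K$. After renaming, the whole sequent can be written with $O(KN^2\log(KN))=2^{O(N^2\log N)}$ bits.
\end{proof}

A \emph{reduction} of a sequent is a derivation of it with at least one and at most $2^{N^{O(1)}}$ rule applications, all of whose open leaves are reduced. The implied constant is absolute. We use \rl{ED} only with $\chi=\xi=\emp$. A formula of size polynomial in $N$ then has $2^{N^{O(1)}}$ successors under any right rule, since each has a description of polynomial length.

\begin{lemma}\label{lem:sep}
Let $\Gamma$ be a minimal cover of $(\phi,\theta)$, where $\phi=\phi_1*\phi_2$ and the sets $\alloc(\phi_1\theta)$ and $\alloc(\phi_2\theta)$ are nonempty and disjoint. Then $\phi\theta\vdash\Gamma$ has a reduction.
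\end{lemma}
\begin{proof}
A \emph{pair} consists of generic expansions $\eta_1$ of $(\phi_1,\theta)$ and $\eta_2$ of $(\phi_2,\theta)$ that share no anonymous variable. Then $\eta=\eta_1*\eta_2$ is a generic expansion of $(\phi,\theta)$, and every variable common to $\eta_1$ and $\eta_2$ lies in $\fv(\phi_1)\cap\fv(\phi_2)$.

For each pair, select a prenex witness $\psi$ for $\eta$ and an occurrence of $\psi\theta$ in $\Gamma$. Whenever a rule replaces this occurrence, we update the witness so that its image is one of the successors, and select that successor. Occurrences selected by no pair are deleted at once by \rl{W}.

\smallskip\noindent\textbf{Step 1: exposing the roots.}
Apply \rl{HD} for as long as possible. When it acts on $\psi\theta$, its variable is $x\theta$ for some $x\in\alloc(\phi)\setminus\roots(\psi)$. By Lemma~\ref{lem:split}(b), some $\psi'\in\spl_x(\psi)$ expands to $\eta$. The same instantiation and the same cut show that $\psi'\theta\in\spl_{x\theta}(\psi\theta)$.

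The formula $\psi'$ is again a witness. A cut adds one hole, whose root $x$ was not a hole root by (W1) and is now a root. It creates no bound root and no vacuous quantifier. At the end, $\alloc(\phi\theta)\subseteq\roots(\psi\theta)$. Since $\roots(\psi)\subseteq\alloc(\phi)$ and $\theta$ is injective on $\alloc(\phi)$, we get $\roots(\psi)=\alloc(\phi)$.

\smallskip\noindent\textbf{Step 2: sorting the atoms.}
Now no atom of $\psi$ contributes cells to both $\eta_1$ and $\eta_2$. Otherwise its tree has a parent and a child whose cells lie on different sides. By connectivity, the root $x$ of the child's cell occurs in both $\eta_1$ and $\eta_2$. So $x$ is named, and $x\in\alloc(\phi)=\roots(\psi)$. The atom with root $x$ then gives $\eta$ a second cell with root $x$, which is impossible. Sorting the atoms by side, we obtain $\psi=\exists\vec w.(\psi^1*\psi^2)$ and a substitution $\rho$ on $\vec w$ such that, for $i=1,2$,
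\begin{equation}
\psi^i\text{ is prenex},\qquad\alloc(\phi_i)\subseteq\roots(\psi^i),\qquad\psi^i\rho\ex\eta_i.\tag{$\dagger$}
\end{equation}

\noindent\textbf{Step 3: distributing the quantifiers.}
While some formula has a quantifier $\exists x$ in its prefix, apply \rl{ED} to it, with all decompositions and a fresh named variable $x'$ fixed by $\theta$. Update a witness $\exists\vec w\exists x.(\psi^1*\psi^2)$ of that occurrence according to $a=x\rho$.
\begin{itemize}
\item If $a$ occurs in both $\eta_1$ and $\eta_2$, instantiate $x$ by $a$. This is allowed because $a\theta\in\fv(\phi_1\theta)\cap\fv(\phi_2\theta)$.
\item Otherwise, say that $a$ does not occur in $\eta_2$. If $x$ occurs in $\psi^1$, take $\exists\vec w.((\exists x.\psi^1)*\psi^2\sub x{x'})$, using Lemma~\ref{lem:basic}(c). If it does not, take $\exists\vec w.(\psi^1*\exists x.\psi^2)$.
\end{itemize}
In every case the image is a successor, as neither $\psi^i$ is $\emp$. The conditions $(\dagger)$, (W1) and (W2) are preserved.

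\smallskip\noindent\textbf{Step 4: separating the sides.}
Now $\psi=\psi^1*\psi^2$, and by $(\dagger)$ each $\psi^i$ is a prenex witness for the generic expansion $\eta_i$ of $(\phi_i,\theta)$. Every top-level conjunct of $\psi^i\theta$ is an atom or all of $\psi^i\theta$. So it has a free root, and all its free roots lie in $\alloc(\phi_i\theta)$. These two sets are disjoint, so all pairs that select the same occurrence divide it in the same way. Write the right-hand side accordingly as $F^1_1*F^2_1,\dots,F^1_n*F^2_n$.

Apply \rl{SC}, taking for $\mathcal I_i$ the minimal sets $I$ such that $(F^i_k)_{k\in I}$ covers $(\phi_i,\theta)$. The premises are reduced by definition. Suppose that the side condition fails for $X$. Then some $\eta_1$ has no prenex witness with image in $(F^1_k)_{k\in X}$, and some $\eta_2$ has none with image in $(F^2_k)_{k\notin X}$. By Lemma~\ref{lem:basic}(b), renaming the anonymous variables of $\eta_2$ does not change its witnesses, so we may assume that $\eta_1,\eta_2$ form a pair. The index selected by this pair can lie neither in $X$ nor outside it, a contradiction.

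\smallskip
Each of the at most $K$ initial formulas has at most $N$ generations of successors in Step 1, and $O(N^2)$ in Step 3. By Lemma~\ref{lem:count}, the derivation thus has $2^{N^{O(1)}}$ rule applications.
\end{proof}

\begin{lemma}\label{lem:step}
Every reduced sequent has a reduction.
\end{lemma}
\begin{proof}
Let $\Gamma$ be a minimal cover of $(\phi,\theta)$. If some predicate of $\phi$ has no rule, then \rl{UL} applies without premises. Otherwise every atom of $\phi$ allocates its root, and there are three cases.

If $\phi$ has at least two atoms, write it as $\phi_1*\phi_2$ with both parts nonempty. Then either \rl{D} or Lemma~\ref{lem:sep} applies.

If $\phi$ is $\emp$ or a cell, then it is its own unique generic expansion. So $\Gamma$ is a single formula, which expands to $\phi\theta$ by Lemma~\ref{lem:basic}(b). Lemma~\ref{lem:flat} produces a formula $\exists\vec z.\phi\theta$ within three generations of successors, one each for \rl{HD}, \rl{UR} and \rl{HF}. Then \rl{R} applies.

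If $\phi$ is a predicate atom, apply \rl{UL}, and then \rl{Sk} for as long as possible. Write each rule body for $\phi$ as $\exists\vec z.\phi'$, where the variables $\vec z$ are named, fixed by $\theta$, and absent from $\phi$, $\phi\theta$ and $\Gamma$. Each leaf has the form $\phi'\theta'\vdash\Gamma$, where $\theta'$ agrees with $\theta$ outside $\vec z$. We claim that $\Gamma$ covers the pattern $(\phi',\theta')$.

Let $\eta$ be a generic expansion of it. Renaming $\vec z$ to unused anonymous variables gives a generic expansion of $(\phi,\theta)$, which has a prenex witness $\psi$ with $\psi\theta\in\Gamma$. Renaming back gives $\psi\ex\eta$, by Lemma~\ref{lem:basic}(b). No variable of $\vec z$ is free in $\psi$, since it would then be free in $\Gamma$. Hence $\psi\theta'=\psi\theta$, and (W1) holds for $\phi'$ because $\alloc(\phi')\subseteq\alloc(\phi)\cup\vec z$. This proves the claim.

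At most $K$ uses of \rl{W} now make each leaf reduced. There are $2^{O(N)}$ rule bodies, each with at most $N$ quantifiers, and each \rl{Sk} has $O(KN^2)$ premises. So the derivation has $2^{N^{O(1)}}$ rule applications.
\end{proof}

\begin{theorem}[Termination]\label{th:main}
Let the inductive rules be progressing, connected and $\alloc$-compatible. Every valid, prenex, pu-free, theory-free sequent of width $N$ has a rational proof tree. Up to renaming, this tree contains at most $2^{2^{O(N^2\log N)}}$ sequents, once repeated formulas have been deleted from the end-sequent.\footnote{The width does not count repetitions. Each of them costs one use of \rl{W}.}
\end{theorem}
\begin{proof}
Write $S_0$ as $\exists\vec z.\phi\vdash\Gamma$, with $\phi$ quantifier-free and $\vec z$ named and absent from $\Gamma$. Then $\phi\vdash\Gamma$ is valid. Repeated use of \rl{Sk} leads to at most $(2N)^N$ sequents $\phi\theta\vdash\Gamma$, where $\theta$ moves only $\vec z$.

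Let $\eta$ be a generic expansion of $(\phi,\theta)$. Under a bijective store, it describes a model of $\phi$. By validity and Lemma~\ref{lem:basic}(a), this model satisfies an expansion of some $\psi\in\Gamma$, and that expansion can only be $\eta$. The formula $\psi=\psi\theta$ has no holes and has size at most $N$, so it is a witness. Thus $\Gamma$ covers $(\phi,\theta)$. Since $|\Gamma|\leq2^{O(N)}$, weakening to minimal covers completes a reduction of $S_0$.

Choose a representative of each renaming class of reduced sequents, and a reduction of it by Lemma~\ref{lem:step}. For each open leaf of these reductions and of that of $S_0$, fix a renaming that maps a representative to it. Starting from $S_0$, repeatedly attach to every open leaf the corresponding renamed reduction. The result is a proof tree. Up to renaming, each of its subtrees is determined by a rule application in one of the chosen reductions. By Lemma~\ref{lem:count}, their number is at most
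\[
2^{2^{O(N^2\log N)}}\cdot2^{N^{O(1)}}=2^{2^{O(N^2\log N)}}.\qedhere
\]
\end{proof}

\section{Discussion}

The proof shows where each hypothesis acts. Progress makes left unfolding produce cells, which gives soundness without any condition on infinite branches. Connectivity is used twice: it keeps each atom on one side in Lemma~\ref{lem:sep}, and it confines the hole roots to the variables of the left-hand side in Lemma~\ref{lem:count}. Compatibility with $\alloc$ makes the variables on which \rl{HD} acts independent of the expansion. Establishment is never used, because the two halves of a generic expansion share only named variables. This agrees with the decidability result of \cite{EIP21}.

As in \cite{EP22}, the premises of \rl{SC} are chosen by a semantic criterion, so Theorem~\ref{th:main} bounds the size of a proof without prescribing a search strategy. We have not revisited the elimination of equations and disequations (Theorem 42 in \cite{EP22}). It is a separate preprocessing step, and it does rely on establishment.

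\end{document}
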